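# Equivalence of Uniform $\mathcal L_p$ Entropies, $1\le p<\infty$, for Real-Valued Function Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove a lower bound on the logarithm of the $\mathcal L_1(dP)$ covering number, maximized over $P$, that is tight for every class of real-valued functions. Up to factors in the value and the radius that depend only on $p$, this quantity equals its $\mathcal L_p(dP)$ counterpart for each $1\le p<\infty$. No convexity of the class or regularity of its fat-shattering dimension is assumed. The factor in the value is $O(p^2)$, and this order is optimal. For $[0,1]$-valued classes we also determine, up to absolute constants in the value and the radius, the worst-case loss from restricting $P$ to empirical distributions whose length is a given multiple, between $2$ and $1/\epsilon$, of the fat-shattering dimension.**

***Index Terms*—Covering numbers, empirical distributions, fat-shattering dimension, metric entropy, uniform entropy.**

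## I. Introduction

Distribution-free results in statistics and learning theory often depend on a function class through its largest covering number over all probability distributions. Let $\mathcal F$ be a nonempty class of measurable real functions on $X$. Write $\mathcal N(\epsilon,\mathcal F,\rho)$ for the least number of closed $\rho$-balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal F$. Write $\mathcal M(\epsilon,\mathcal F,\rho)$ for the largest size of a subset with pairwise distances greater than $\epsilon$, so that $\mathcal M(2\epsilon)\le\mathcal N(\epsilon)\le\mathcal M(\epsilon)$. We study the uniform entropy and its $m$-point version,

$$\mathcal H_p(\epsilon)=\sup_P\ln\mathcal N(\epsilon,\mathcal F,\mathcal L_p(dP)),\qquad \mathcal H_p(\epsilon,m)=\sup_{x\in X^m}\ln\mathcal N(\epsilon,\mathcal F,\mathcal L_p(dP_x)),$$

where $P_x$ is the empirical distribution of $x$. The fat-shattering dimension $\operatorname{fat}_{\mathcal F}(\epsilon)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and real levels $r_1,\dots,r_d$ such that every $b\in\{-1,1\}^d$ has an $f_b\in\mathcal F$ with $b_i(f_b(x_i)-r_i)\ge\epsilon$ for all $i$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

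For $[0,1]$-valued classes, Bartlett, Kulkarni, and Posner [8] proved

$$c\operatorname{fat}_{\mathcal F}(4\epsilon)\le\mathcal H_1(\epsilon)\le C\operatorname{fat}_{\mathcal F}(c\epsilon)\ln^2(1/\epsilon), \tag{1}$$

and observed that the two sides cannot be made to meet. Mendelson and Vershynin [17] reduced the square to a first power, even for $\mathcal H_2$. Together with (1), this gives

$$\mathcal H_1(\epsilon)\ge c\,\mathcal H_2(C\epsilon)/\ln(1/\epsilon). \tag{2}$$

Rudelson and Vershynin [18] removed the logarithm under the regularity condition that, for some $a>1$, $\operatorname{fat}_{\mathcal F}(at)\le\operatorname{fat}_{\mathcal F}(t)/2$ for all $t>0$. Under that condition each $\mathcal H_p$ with $p<\infty$ is equivalent to the dimension itself. Recent work [1], [3] gives upper bounds in terms of the dimension at the optimal scale.

Our first result removes the logarithm from (2) for every class, and compares any two finite exponents. It cannot be obtained by bounding each entropy separately in terms of the dimension. For instance, the pair of constant functions $\{0,1\}$ and the indicators of singletons in an infinite set have the same dimension at every scale. The first has entropy at most $\ln2$, and the second has entropy at least $\ln\lfloor1/(2\epsilon)\rfloor$.

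Our second result concerns the main step in the proof of (1), which replaces $P$ by an empirical distribution. With $d$ the dimension at a scale proportional to $\epsilon$, that step uses $O(d/\epsilon^3)$ random points, and [8] remarks that about $d/\epsilon^2$ would do. A random sample must have length of order at least $1/\epsilon$ in general. We show that $d/\epsilon^\theta$ well-chosen points retain a fraction $c\theta^2$ of the entropy whenever $2\le\epsilon^{-\theta}\le1/\epsilon$. An example shows that the loss in value has the right order in both results.

For binary classes, questions of this kind concern traces of set systems (see [4], [9]), and shifting [14] reduces them to hereditary families. Shifting relies on exact agreement between functions, whereas a cover of a real-valued class controls only approximate agreement, which is not transitive. The main work below is to find a substitute that tolerates such errors and treats all scales together.

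## II. General Function Classes

The first part of the following theorem is the lower bound from which our other general results follow.

*Theorem 1:* There is a constant $C$ with the following properties.

(a) Let $\mathcal F$ be $[0,1]$-valued, $\epsilon>0$, $1\le p,s<\infty$, $0<\theta\le\min\{p,s\}$, and $q=p/\theta$. Suppose that, for some $P$, the class contains $N\ge2$ functions with pairwise $\mathcal L_p(dP)$ distances greater than $e^{Cq^2}\epsilon$. Then

$$\mathcal H_s(\epsilon,m)\ge\frac{\ln N}{Cq^2}\qquad\text{for every integer }m\ge\epsilon^{-\theta}\ln N.$$

(b) For every class of measurable real functions, $1\le s\le p<\infty$, and $\epsilon>0$,

$$\frac{s^2}{Cp^2}\,\mathcal H_p\big(e^{Cp^2/s^2}\epsilon\big)\le\mathcal H_s(\epsilon)\le\mathcal H_p(\epsilon).$$

*Comments:*

- In particular, $c\,\mathcal H_2(C\epsilon)\le\mathcal H_1(\epsilon)\le\mathcal H_2(\epsilon)$. The same absolute constants compare $\mathcal H_{2s}$ with $\mathcal H_s$ for every $s\ge1$.
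- The order $s^2/p^2$ cannot be improved, whatever function of $p$ and $s$ multiplies the radius (Theorem 3). We do not claim that the radius factor $e^{Cp^2/s^2}$ is optimal.
- The indicators of singletons show that there is no such comparison for $p=\infty$.

The proof uses four lemmas. The first extracts a large subset whose distances avoid a long interval. The second turns such a subset into many well-separated vectors made of differences of its elements. The third bounds the packing numbers of these vectors, on any set of coordinates, by covering numbers of the original set on the same coordinates. In our application the vectors are nearly sparse, and the fourth lemma shows that a large family of nearly sparse vectors remains large on some small set of coordinates.

Throughout, $W$ is a positive integer. The first lemma uses the random partitions of Calinescu, Karloff, and Rabani [10] in the manner of Mendel and Naor [16].

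*Lemma 1:* Let $\rho_1,\dots,\rho_n$ be pseudometrics on a finite nonempty set $Y$, and let $b>0$ and $R\ge5$. There are an integer $0\le k<2W$ and a set $Y'\subseteq Y$ with $|Y'|\ge|Y|^{1-n/(2W)}$ on which no $\rho_w$ takes a value in $(2bR^k,(R-1)bR^k]$.

*Proof:* For each $w$, order $Y$ uniformly at random, independently of the other orderings. Given $k$, let $c_w(y)$ be the first point of the closed $\rho_w$-ball $B_w(y,bR^{k+1})$. Retain $y$ if $\rho_w(y,c_w(y))\le bR^k$ for every $w$. This has probability

$$\pi_k(y)=\prod_{w=1}^n\frac{|B_w(y,bR^k)|}{|B_w(y,bR^{k+1})|}.$$

The product of $\pi_k(y)$ over $0\le k<2W$ telescopes and is at least $|Y|^{-n}$. Their average is therefore at least $|Y|^{-n/(2W)}$, so some $k$ and some orderings retain enough points.

Let $y,z$ be retained. If $c_w(y)=c_w(z)$, then $\rho_w(y,z)\le2bR^k$. Otherwise we may assume that $c_w(y)$ precedes $c_w(z)$. Then $\rho_w(z,c_w(y))>bR^{k+1}$, so $\rho_w(y,z)>(R-1)bR^k$. □

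We next define the vectors of differences. The definition is modeled on order shattering [5], and the idea of combining a pattern that occurs in two subclasses also appears in [2], [17].

Let a finite set $I$ be partitioned into *layers* $I^1,\dots,I^W$. For a vector $y$, let $y^w$ be its restriction to $I^w$, and put $\|y\|_w=\max_{i\in I^w}|y(i)|$. Set

$$\rho_0=0,\qquad \rho_w(y,z)=\max_{v\le w}\|y-z\|_v. \tag{3}$$

Given positive numbers $a,\delta_1,\dots,\delta_W$, define sets $D_w(U)$ for $U\subseteq\mathbb R^I$ by downward recursion. The set $D_{W+1}(U)$ consists of the empty sequence if $U\ne\emptyset$, and is empty otherwise. A sequence $\sigma=(\sigma^w,\dots,\sigma^W)$, with $\sigma^v\in\mathbb R^{I^v}$, belongs to $D_w(U)$ if there are $U_0,U_1\subseteq U$, possibly equal, such that

1. $U_0$ and $U_1$ each have $\|\cdot\|_w$-diameter at most $a$;
2. $\|y_1-y_0-\sigma\|_w\le\delta_w$ for all $y_0\in U_0$ and $y_1\in U_1$;
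3. $(\sigma^{w+1},\dots,\sigma^W)\in D_{w+1}(U_0)\cap D_{w+1}(U_1)$.

The last condition forces $U_0$ and $U_1$ to be nonempty. The set $D_w(U)$ increases with $U$ and does not depend on $\delta_1,\dots,\delta_{w-1}$. We regard $D_1(U)$ as a subset of $\mathbb R^I$.

*Lemma 2:* Let $G=W\,50^{2W}$ and $a>0$. Let $Y\subseteq\mathbb R^I$ be finite and nonempty. Suppose that no pseudometric in (3) takes a value in $(a,Ga]$ on $Y$, and that $\rho_W(y,z)>a$ for distinct $y,z\in Y$. Then there are numbers $\delta_w\ge16Wa$ and a set $\Sigma\subseteq D_1(Y)$ with $|\Sigma|\ge|Y|^{1/2}$ such that

(i) distinct $\sigma,\sigma'\in\Sigma$ satisfy $\|\sigma-\sigma'\|_w>10\delta_w$ for some $w$;

(ii) for each $\sigma\in\Sigma$ and each $w$, we have $\sigma^w=(y-z)^w$ for some $y,z\in Y$ with $\rho_{w-1}(y,z)\le a$.

*Proof:* Since $G\ge2$, the relation $\rho_w\le a$ is an equivalence relation on $Y$. Call its classes $w$-classes. These partitions are nested, $Y$ is the only $0$-class, and the $W$-classes are singletons.

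Working downward in $w$, we assign a finite set $\Sigma_w(U)\subseteq D_{w+1}(U)$ to each $w$-class $U$. Put $n_w=\sum_U|\Sigma_w(U)|$. For $w=W$, each set consists of the empty sequence, so $n_W=|Y|$.

To pass from $w$ to $w-1$, let $E$ be the set of the $n_w$ pairs $(U,\tau)$ with $\tau\in\Sigma_w(U)$. Choose a point $y_U$ in each $w$-class. For each $(w-1)$-class $V$ and each $\tau$ assigned to at least one $w$-class in $V$, fix one such class and call it $U(V,\tau)$. Give $(U,\tau)\in E$, where $U\subseteq V$, the label

$$e(U,\tau)=(y_U-y_{U(V,\tau)})^w.$$

Apply Lemma 1 to $E$ with $n=1$, the sup distance between labels, $b=16Wa$, and $R=50$. We obtain $\beta=16Wa\,50^k$ and $E'\subseteq E$ with $|E'|\ge n_w^{1-1/(2W)}$, such that any two labels from $E'$ are at distance at most $2\beta$ or greater than $49\beta$. These labels thus fall into groups of diameter at most $2\beta$. Choose one label from each group, call the set of chosen labels $A_w$, and let $\bar e(U,\tau)$ be the one chosen from the group of $e(U,\tau)$. Put $\delta_w=3\beta$ and

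$$\Sigma_{w-1}(V)=\{(\bar e(U,\tau),\tau):(U,\tau)\in E',\ U\subseteq V\}.$$

The sets $U_1=U$ and $U_0=U(V,\tau)$ show that each of these sequences lies in $D_w(V)$, since the error in condition 2 is at most $2a+2\beta\le\delta_w$.

Suppose that $(U,\tau)$ and $(U',\tau)$, with $U,U'\subseteq V$, give the same sequence. Then $\|y_U-y_{U'}\|_w\le2\beta\le Ga$. Also $\rho_{w-1}(y_U,y_{U'})\le a$. Hence $\rho_w(y_U,y_{U'})\le Ga$, which forces $U=U'$. It follows that $n_{w-1}=|E'|$.

Take $\Sigma=\Sigma_0(Y)$. Its size is at least $|Y|^{1/2}$, since $(1-1/(2W))^W\ge1/2$. Each $\sigma^w$ belongs to $A_w$, which gives (ii). Distinct elements of $A_w$ are at distance greater than $49\delta_w/3$, which gives (i). □

For $B\subseteq I$, call a set of sequences *$B$-separated* if any two of them differ by more than $3\delta_w$ at some coordinate of $B\cap I^w$, for some $w$. The next proof uses the ball-growing construction of sparse covers due to Awerbuch and Peleg [6].

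*Lemma 3:* Let $\delta_w\ge16Wa$ for all $w$, and let $B\subseteq I$. Suppose that $Y\subseteq\mathbb R^I$ is partitioned into $n$ cells, each of diameter at most $a$ in the sup distance on $B$. Then every $B$-separated subset of $D_1(Y)$ has at most $n^4$ elements.

*Proof:* Choose a representative in each cell. For a set $V$ of representatives, let $V^*$ be the union of their cells, and let $\nu_w(V)$ be the largest size of a $B$-separated subset of $D_w(V^*)$. We prove by downward induction that

$$\sqrt{\nu_w(V)}\le n^{(W+1-w)/W}|V|. \tag{4}$$

This is clear for $w=W+1$, and the case $w=1$ gives the lemma.

Fix $w\le W$, and measure distances by the supremum over $B\cap I^w$, taken to be zero if this set is empty. Start with $V'=V$. Pick $z\in V'$ and let $V'(k)$ be the set of points of $V'$ within $3ak$ of $z$. Since $|V'|\le n$, some $0\le k<W$ satisfies $|V'(k+1)|\le n^{1/W}|V'(k)|$. Record $V'(k+1)$, delete $V'(k)$ from $V'$, and repeat until $V'$ is empty.

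The recorded sets $V_1,V_2,\dots$ satisfy

$$\sum_l|V_l|\le n^{1/W}|V|, \tag{5}$$

and each $V_l^*$ has diameter at most $6Wa+2a\le8Wa$. Moreover, a nonempty subset of $V$ of diameter at most $3a$ lies in the set recorded when its first point is deleted.

Consider an element of a $B$-separated subset of $D_w(V^*)$, with witnesses $U_0,U_1$. The representatives of the cells meeting $U_0$ are within $3a$ of one another, and the same holds for $U_1$. We can therefore assign to this element a pair $(l,l')$ with $U_0\subseteq V_l^*$ and $U_1\subseteq V_{l'}^*$.

Two elements assigned the same pair differ on $B\cap I^w$ by at most $2\delta_w+16Wa\le3\delta_w$. Their tails are thus $B$-separated, and belong to both $D_{w+1}(V_l^*)$ and $D_{w+1}(V_{l'}^*)$. Hence

$$\nu_w(V)\le\sum_{l,l'}\min\{\nu_{w+1}(V_l),\nu_{w+1}(V_{l'})\}\le\Big(\sum_l\sqrt{\nu_{w+1}(V_l)}\Big)^2.$$

Now (4) follows from (5) and the induction hypothesis. □

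The fourth lemma is a container argument in the tradition of [15], [7], [19]. Weighted counts of sets are used for a related purpose in [11]. Here $I$ has a second partition, into *levels* $I_j$. We are given $L>0$ and positive numbers $\lambda_j$ with

$$\eta=\sum_j1/\lambda_j\le1/4.$$

Call $B\subseteq I$ *$k$-small* if $|B\cap I_j|\le L\lambda_j^k$ for every $j$.

*Lemma 4:* Let $W\ge10$, let $I$ be $(W+1)$-small, and let $\Sigma\subseteq\mathbb R^I$ be finite and nonempty. Suppose that

(i) distinct elements of $\Sigma$ are at sup distance greater than $10$;

(ii) $\{i:|\sigma(i)|>1\}$ is $3$-small for every $\sigma\in\Sigma$;

(iii) for every $10$-small $B$, a subset of $\Sigma$ with pairwise sup distances on $B$ greater than $3$ has at most $e^g$ elements.

Then $\ln|\Sigma|\le W^2(g+\eta L+1)$.

*Proof:* Put $\gamma=g+\eta L+1$ and $S(\sigma)=\{i:|\sigma(i)|>4\}$. A *face* is a subset of some $S(\sigma)$ with $\sigma\in\Sigma$. Define

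$$\lambda(U)=\prod_j\lambda_j^{|U\cap I_j|},\qquad Z_k(B)=\sum_{\text{faces }U\subseteq B}\lambda(U)^{-k}.$$

First let $B$ be $10$-small, and take a maximal subset $\Sigma_0$ as in (iii). Every $\sigma\in\Sigma$ is within $3$ on $B$ of some $\sigma_0\in\Sigma_0$. Every face in $B$ therefore lies in one of the sets $\{i:|\sigma_0(i)|>1\}$. By (ii),

$$Z_4(B)\le e^g\prod_j(1+\lambda_j^{-4})^{L\lambda_j^3}\le e^{g+\eta L}. \tag{6}$$

Next let $B'$ be $k$-small, with $k\ge11$. Form $B$ by keeping each element of $B'\cap I_j$ independently with probability $\lambda_j^{9-k}$. A face $U\subseteq B'$ lies in $B$ with probability $\lambda(U)^{9-k}$. By Markov's inequality, the independent event

$$|(B\setminus U)\cap I_j|\le L\lambda_j^{10}/2\quad\text{for all }j$$

has probability at least $1-2\eta\ge1/2$. Since $U$ is $3$-small, this event makes $B$ $10$-small. Averaging (6) gives

$$Z_{k-5}(B')\le2\,\mathbb E\big[Z_4(B)\mathbf 1\{B\text{ is }10\text{-small}\}\big]\le e^\gamma. \tag{7}$$

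Call $\bigcup_{\sigma\in\Gamma}S(\sigma)$ the *support* of a family $\Gamma\subseteq\Sigma$. We claim that if $\Gamma\neq\emptyset$ has $k$-small support $B'$, with $k\ge11$, then some subfamily of size at least $e^{-(k-4)\gamma}|\Gamma|$ has $(k-1)$-small support.

Build a binary tree with root $\Gamma$. At a node, look for a level $j$ and an index $i\in I_j$ such that the fraction of members with $i\in S(\sigma)$ lies in $(0,\lambda_j^{4-k}]$. If there is one, split the node according to whether $i\in S(\sigma)$. Both parts are nonempty, so the process ends.

At a leaf, every index of $I_j$ in the support has frequency greater than $\lambda_j^{4-k}$. By (ii) there are at most $L\lambda_j^{k-1}$ such indices. Thus every leaf has $(k-1)$-small support.

For a leaf $\ell$, let $\mu_\ell$ be its size divided by $|\Gamma|$, and let $U_\ell$ be the set of indices answered positively on the path to it. No index is used twice on a path. The sets $U_\ell$ are distinct faces in $B'$, and $\mu_\ell\le\lambda(U_\ell)^{4-k}$. With $\mu=\max_\ell\mu_\ell$, (7) gives

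$$1=\sum_\ell\mu_\ell\le\mu^{1/(k-4)}\sum_\ell\lambda(U_\ell)^{5-k}\le\mu^{1/(k-4)}e^\gamma.$$

This proves the claim.

Apply the claim for $k=W+1,W,\dots,11$, starting from $\Sigma$. The final family has a $10$-small support $B$. Outside $B$ its members differ by at most $8$, so by (i) and (iii) it has at most $e^g$ members. Therefore

$$\ln|\Sigma|\le g+\gamma\sum_{k=11}^{W+1}(k-4)\le W^2\gamma. \qquad\square$$

*Proof of Theorem 1:*

*Parameters:* For (a), put

$$L=\ln N,\quad W=\lceil78q\rceil+1,\quad G=W\,50^{2W},\quad R=2G+1,$$

$$t_0=R^{4W},\qquad t_{j+1}=t_j^2,\qquad\lambda_j=t_j^{\theta/26}.$$

Since $W\le80q$ and $R\le e^{9W}$, we have $2t_0\le e^{Cq^2}$ for a suitable $C$. Since $W\theta\ge78$, we have $\lambda_0\ge R\ge1000W^2$. We use only the levels $j$ with $t_j\le1/\epsilon$. As $\lambda_{j+1}=\lambda_j^2$,

$$\eta=\sum_j1/\lambda_j\le\frac1{500W^2}. \tag{8}$$

Divide the $N$ given functions by $\epsilon$, and call the resulting set $T$. Its members take values in $[0,1/\epsilon]$ and have pairwise $\mathcal L_p(dP)$ distances greater than $2t_0$. For distinct $f,f'\in T$, some level $j$ satisfies

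$$P(|f-f'|>t_j)\ge t_j^{-3p}\ge\lambda_j^{1-W}. \tag{9}$$

Indeed, if the first inequality failed at every level, then

$$\mathbb E|f-f'|^p\le t_0^p+\sum_jt_{j+1}^pt_j^{-3p}\le t_0^p+1\le(2t_0)^p.$$

*Sampling:* For each level $j$ and each $1\le w\le W$, take a block $I_j^w$ of $\lceil L\lambda_j^w\rceil$ indices, the blocks being disjoint. They define layers $I^w=\bigcup_jI_j^w$ and levels $I_j=\bigcup_wI_j^w$. Their union $I$ is $(W+1)$-small, because $|I_j|\le4L\lambda_j^W$. Draw independent points $x_i$, $i\in I$, from $P$, and set

$$y_f(i)=f(x_i)/\sqrt{t_j}\qquad(f\in T,\ i\in I_j).$$

We show that, with positive probability, the following hold for all distinct $f,f'\in T$.

(S1) $\rho_W(y_f,y_{f'})>\sqrt{t_0}$.

(S2) Let $a=2R^k$ with $0\le k<2W$. If $w=1$, or if $w\geq 2$ and $\|y_f-y_{f'}\|_{w-1}\le a$, then every block $I_j^w$ has at most $5L\lambda_j^2$ indices with $|y_f(i)-y_{f'}(i)|>a$.

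For a fixed pair, the block $I_j^W$ misses the event in (9) with probability at most $e^{-L\lambda_j}$. This bounds the failure probability of (S1).

For (S2), fix also $a,w,j$, and let $\pi=P(|f-f'|>a\sqrt{t_j})$. If $\pi>\lambda_j^{2-w}$, then $w\ge2$, and the block $I_j^{w-1}$ misses this event with probability at most $e^{-L\lambda_j}$. The hypothesis of (S2) requires such a miss. If $\pi\le\lambda_j^{2-w}$, the count $Z$ in (S2) is binomial with mean at most $2L\lambda_j^2$. Then

$$\Pr(Z>5L\lambda_j^2)\le e^{-5L\lambda_j^2}\,\mathbb Ee^Z\le e^{(2e-7)L\lambda_j^2}\le e^{-L\lambda_j}.$$

The total failure probability is at most $(4W^2+1)N^{2-\lambda_0}<1$. Fix a sample satisfying (S1) and (S2).

*Differences:* By (S1), the $N$ vectors $y_f$ are distinct. Apply Lemma 1 to them with the pseudometrics $\rho_1,\dots,\rho_W$ and $b=1$. We obtain $a=2R^k$ and a subset $Y$ of size at least $N^{1/2}$ on which no $\rho_w$ takes a value in $(a,Ga]$. Also $2\le a\le\sqrt{t_0}$, so Lemma 2 applies. It gives tolerances $\delta_w$ and a set $\Sigma\subseteq D_1(Y)$ with $\ln|\Sigma|\ge L/4$.

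Divide layer $w$ of each element of $\Sigma$ by $\delta_w$, and call the resulting set $\widetilde\Sigma$. It satisfies (i) of Lemma 4. By (S2) and Lemma 2(ii), each of its members exceeds $1$ in absolute value at no more than $5WL\lambda_j^2\le L\lambda_j^3$ indices of $I_j$. Thus (ii) of Lemma 4 holds as well. It remains to establish (iii).

*Change of Distribution:* Put $h=\mathcal H_s(\epsilon,m)$, and let $B$ be $10$-small. Give $i\in B\cap I_j$ the weight $\omega_i=1/(L\lambda_j^{11})$. Then

$$\sum_{i\in B}\omega_i\le\eta\le\tfrac12,\qquad |B|\le\eta L\max_j\lambda_j^{11}\le\eta L\epsilon^{-\theta}\le m/2.$$

Consequently there is a sequence $z\in X^m$ in which $\lceil m\omega_i\rceil$ positions are reserved for $x_i$, for every $i\in B$. Cover $T$ by at most $e^h$ unit balls of $\mathcal L_s(dP_z)$, and assign each $f\in T$ to a ball containing it.

If that ball has center $\phi$, let $k_i$, for $i\in B\cap I_j$, be $(f(x_i)-\phi(x_i))/\sqrt{t_j}$ rounded toward zero to an integer. Since $t_j^{s/2}\ge\lambda_j^{13}$ and $|k_i|^s\ge|k_i|$,

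$$\sum_j\sum_{i\in B\cap I_j}\lambda_j^2|k_i|\le L.$$

The number of integer vectors satisfying this inequality is at most

$$e^{L/\lambda_0}\prod_j\Big(\sum_{k\in\mathbb Z}e^{-\lambda_j^2|k|/\lambda_0}\Big)^{|B\cap I_j|}\le\exp\Big(\frac L{\lambda_0}+4L\sum_j\lambda_j^{10}e^{-\lambda_j}\Big)\le e^{2\eta L}.$$

If two functions have the same center and the same integer vector, then their vectors $y_f$ differ by at most $2\le a$ on $B$. So $Y$ splits into at most $e^{h+2\eta L}$ cells as in Lemma 3. That lemma gives (iii) of Lemma 4 for $\widetilde\Sigma$, with $g=4h+8\eta L$.

*Conclusion:* Lemma 4 now yields

$$L/4\le W^2(4h+9\eta L+1),$$

and (8) gives $L\le8W^2(4h+1)$. Two members of $T$ differ by more than $2$ at some point. Repeating that point $m$ times shows that $h\ge\ln2>1/2$. Hence $L\le48W^2h\le Cq^2h$, which proves (a).

For (b), the right inequality follows from $\|\cdot\|_{\mathcal L_s}\le\|\cdot\|_{\mathcal L_p}$. For the left, take any $P$ and any finite set of $N\ge2$ functions in $\mathcal F$ with pairwise $\mathcal L_p(dP)$ distances greater than $e^{Cp^2/s^2}\epsilon$. These inequalities persist when the functions are clipped to a sufficiently long bounded interval. Clipping does not increase covering numbers, since the centers can be clipped too. Rescale the interval to $[0,1]$, rescale $\epsilon$ by the same factor, and apply (a) with $\theta=s$ and $m$ large. This gives $\ln N\le C(p/s)^2\mathcal H_s(\epsilon)$, and (b) follows from $\mathcal N\le\mathcal M$. □

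## III. Distributions on Few Points

We now return to $\mathcal L_1$ and ask how short the sequence used in [8] can be. In this section the radius changes only by an absolute constant.

*Theorem 2:* There is a constant $C$ with the following property. Let $\mathcal F$ be $[0,1]$-valued, $0<\epsilon\le1/2$, and $d=\operatorname{fat}_{\mathcal F}(8\epsilon)<\infty$. For $2\le K\le1/\epsilon$, put

$$\Phi(\epsilon,K)=\min\left\{\ln\frac1\epsilon,\ \left(\frac{\ln(1/\epsilon)}{\ln K}\right)^2\right\}.$$

Then, for every positive integer $m\ge Kd$,

$$\frac{\mathcal H_1(C\epsilon)}{C\,\Phi(\epsilon,K)}\le\mathcal H_1(\epsilon,m)\le\mathcal H_1(\epsilon).$$

*Comments:*

- For $K=\epsilon^{-\theta}$ in the permitted range, the loss is at most $C/\theta^2$. Thus, although $d$ does not determine the uniform entropy, the restrictions of the class to $\lceil d\epsilon^{-\theta}\rceil$ points do, up to constants, for any fixed $0<\theta\le1$ and small $\epsilon$.
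- Theorem 3 shows that $\Phi$ has the correct order throughout the range of $K$. In particular, the order of the worst-case loss does not begin to fall until $\ln K$ passes $\sqrt{\ln(1/\epsilon)}$.

To control the radius we use a result of Rudelson and Vershynin [18, (2.10)]. The case $(2,\infty)$ is due to Mendelson and Vershynin [17].

*Lemma 5:* There are constants $C_0\ge1\ge c_0>0$ such that the following holds for $(p,p')=(1,2)$ and for $(p,p')=(2,\infty)$. If $\mathcal G$ lies in the unit ball of $\mathcal L_{p'}(dP)$ and $0<t<1/2$, then

$$\ln\mathcal M(t,\mathcal G,\mathcal L_p(dP))\le C_0\operatorname{fat}_{\mathcal G}(c_0t)\ln(1/t).$$

*Proof of Theorem 2:* Only the left inequality needs proof. Put $\Lambda=\ln(1/\epsilon)$, $h=\mathcal H_1(\epsilon,m)$, and $C_1=8/c_0$. We may assume $C_1\epsilon<1/2$, since otherwise the constant function $1/2$ gives a cover at radius $C_1\epsilon$.

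*Small $K$:* As in the lower bound of [8], we have

$$h\ge d/8. \tag{10}$$

To check this for $d\ge1$, take a sequence of length $m$ containing each point of an $8\epsilon$-shattered set at least $\lfloor m/d\rfloor\ge m/(2d)$ times. If $f_b$ is within $\epsilon$ of a center $\phi$, then $b$ differs in at most $d/4$ places from the signs of $\phi(x_i)-r_i$, with zero counted as positive. By Hoeffding's inequality, this holds for at most a fraction $e^{-d/8}$ of the vectors $b$.

For every $P$, Lemma 5 gives

$$\ln\mathcal M(C_1\epsilon,\mathcal F,\mathcal L_2(dP))\le C_0d\Lambda. \tag{11}$$

Thus $\mathcal H_1(C_1\epsilon)\le8C_0\Lambda h$. If $\ln^2K\le3C_0\Lambda$, then $\Lambda\le3C_0\Phi(\epsilon,K)$ and we are done.

*Large $K$:* Suppose that $\ln^2K>3C_0\Lambda$, so that $\Phi(\epsilon,K)=(\Lambda/\ln K)^2$. Put $\theta=\ln K/(2\Lambda)$ and $q=2/\theta$. Let $A$ be the larger of $3C_1$ and the radius factor $e^{Cq^2}$ in Theorem 1(a). Fix $P$, and let $N=\mathcal M(A\epsilon,\mathcal F,\mathcal L_2(dP))$. By (11) and the inequality $\ln^2K\le3\sqrt K$,

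$$\epsilon^{-\theta}\ln N\le\sqrt K\,C_0d\Lambda\le\tfrac13\sqrt K\,d\ln^2K\le Kd\le m.$$

Theorem 1(a), with $p=2$ and $s=1$, gives $\ln N\le Cq^2h$. This also holds trivially if $N=1$.

The $N$ points of a largest packing form an $A\epsilon$-cover in $\mathcal L_2(dP)$. For each such point $f_0$, apply Lemma 5 with $(p,p')=(1,2)$ and $t=C_1/A$ to

$$\mathcal G=\big\{(f-f_0)/(A\epsilon):f\in\mathcal F,\ \|f-f_0\|_{\mathcal L_2(dP)}\le A\epsilon\big\}.$$

Here $\operatorname{fat}_{\mathcal G}(c_0t)\le d$. Using (10), we obtain

$$\ln\mathcal N(C_1\epsilon,\mathcal F,\mathcal L_1(dP))\le\ln N+C_0d\ln A\le Cq^2h.$$

Since $q^2=16\,\Phi(\epsilon,K)$ and $P$ was arbitrary, the theorem follows. □

## IV. Indicators of Independent Sets

Finally, we show that the losses in Theorems 1(b) and 2 are necessary, even if the larger radius is increased to $\sqrt\epsilon$.

*Theorem 3:* There are constants $c,\epsilon_0>0$ such that the following hold.

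(a) For $1\le s\le p<\infty$ and $0<\epsilon\le\min\{\epsilon_0,e^{-p}\}$, some finite $\{0,1\}$-valued class satisfies

$$\mathcal H_p(\sqrt\epsilon)\ge c\,(p/s)^2\,\mathcal H_s(\epsilon)>0.$$

(b) For $0<\epsilon\le\epsilon_0$, some finite $\{0,1\}$-valued class, with $d=\operatorname{fat}_{\mathcal F}(8\epsilon)\geq1$, satisfies

$$\mathcal H_1(\sqrt\epsilon)\ge c\,\Phi(\epsilon,K)\,\mathcal H_1(\epsilon,\lceil Kd\rceil)>0\qquad\text{for all }2\le K\le1/\epsilon.$$

The class comes from a random graph. Both counting arguments in the next lemma are standard. The lower estimate is in the spirit of Erdős [13], and the upper estimate follows Kleitman and Winston [15].

*Lemma 6:* For all sufficiently large $n$ there is a class $\mathcal G_n\subseteq\{0,1\}^n$, of VC dimension between $1$ and $C\ln n$, such that $\ln|\mathcal G_n|\ge c\ln^2n$ and $\mathcal G_n$ has at most $\exp(C\ln n+C\ln^2m)$ restrictions to any $m$ points.

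*Proof:* Put $\alpha=\lceil40\ln n\rceil$. In a random graph on $n$ vertices with edge probability $1/2$, a fixed set of $k$ vertices has edge density outside $[1/4,3/4]$ with probability at most $2e^{-k(k-1)/16}$. Since $\sum_{k\ge\alpha}2n^ke^{-k(k-1)/16}<1$, there is a graph in which every set of at least $\alpha$ vertices has density in this interval. Let $\mathcal G_n$ consist of the indicators of its independent sets. Its VC dimension is at least $1$ and less than $\alpha$.

*Lower Bound:* Within any set of $k\ge\sqrt n$ vertices, at least $k/7$ have degree at most $7k/8$. For large $n$, each of these has at least $k/9$ nonneighbors in the set. Choose such a vertex, pass to its nonneighbors, and repeat. For $\ell=\lfloor\ln n/(2\ln9)\rfloor$ steps there are at least $\sqrt n/7$ choices at each step. Hence $|\mathcal G_n|\ge(\sqrt n/7)^\ell/\ell!\ge e^{c\ln^2n}$.

*Upper Bound:* The restrictions to a set of vertices correspond to its independent subsets. Let $i(m)$ be their largest number over sets of at most $m$ vertices. For $m\le\alpha$ we have $i(m)\le2^\alpha$. A set of $m>\alpha$ vertices contains a vertex with at most $3m/4$ nonneighbors in it, so

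$$i(m)\le i(m-1)+i(\lfloor3m/4\rfloor).$$

Summing gives $i(m)\le m\max\{2^\alpha,i(\lfloor3m/4\rfloor)\}$. Iterating gives $i(m)\le2^\alpha m^{1+4\ln m}$. □

*Proof of Theorem 3:* Put $\Lambda=\ln(1/\epsilon)$ and $n=\lfloor(4\sqrt\epsilon)^{-p}\rfloor$, with $p=1$ in (b). For small $\epsilon_0$, Lemma 6 applies and $cp\Lambda\le\ln n\le p\Lambda$. Take $\mathcal F=\mathcal G_n$. The entropies in the statement are positive, because the class takes both values at some point. Under the uniform distribution, distinct members are at $\mathcal L_p$ distance at least $n^{-1/p}\ge4\sqrt\epsilon$. Thus

$$\mathcal H_p(\sqrt\epsilon)\ge\ln|\mathcal G_n|\ge cp^2\Lambda^2. \tag{12}$$

For (a) we use Dudley's sampling argument [12]. Fix $P$ and a subclass with pairwise $\mathcal L_s(dP)$ distances greater than $\epsilon$. Any two of its members disagree with probability greater than $\epsilon^s$. By a union bound, some sample of length $m=\lceil2\epsilon^{-s}\ln|\mathcal G_n|\rceil$ distinguishes all of them. Since $p\le\Lambda$, we have $\ln|\mathcal G_n|\le C\ln^2n\le C\Lambda^4$, and so $\ln m\le Cs\Lambda$. Lemma 6 gives

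$$\mathcal H_s(\epsilon)\le C(p\Lambda+s^2\Lambda^2)\le Cs^2\Lambda^2.$$

Together with (12), this proves (a).

For (b), $d$ is the VC dimension, so $d\le C\Lambda$. Lemma 6 gives

$$\mathcal H_1(\epsilon,\lceil Kd\rceil)\le C\big(\Lambda+\ln^2(CK\Lambda)\big)\le C(\Lambda+\ln^2K).$$

The result follows from (12), because $\Lambda^2/(\Lambda+\ln^2K)\ge\Phi(\epsilon,K)/2$. □
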